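\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\lv}{\mathbf{l}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf The Price of Using Squint as a Black Box\\[.3em] in a Changing Environment}

\vspace{1.5em}
{\large\bf Claude. Autonomous unpublished manuscript}
\end{center}

\tableofcontents

\section{Introduction}
In prediction with expert advice, a learner spreads its weight over $K$ experts in each of $T$ rounds and tries to lose little more than any one of them. The Squint algorithm \cite{Squint} bounds this excess loss, the regret, by roughly the square root of its variance. The variance can be far smaller than the number of rounds. When the environment changes, we want such a guarantee on every time interval. The usual recipe is to start copies of the algorithm at different times, treat them as black boxes, and let a meta algorithm mix their outputs.

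Neuteboom \cite{SquintCE} applied this recipe to Squint with the meta algorithm CBCE \cite{CBCE}. The resulting bound contains the square root of the interval length, which cancels the benefit of a small variance. The thesis concludes that a meta algorithm would not help, and introduces Squint-CE, which keeps the variance bound up to logarithmic factors. The copies inside Squint-CE do not run independently: each is updated with the regrets of the combined learner. The evidence that this change is needed is an upper bound for one meta algorithm. How far could a better meta algorithm improve that bound?

We answer this question up to logarithmic factors. Every meta algorithm over independent copies of Squint can be forced to have regret of order $T^{1/3}$ on an interval where its variance is at most $\ln T$. On intervals with such a variance, Squint-CE guarantees regret of order $(\ln T)^2$. The lower bound holds for the actual Squint algorithm, with any number of copies and unlimited computation. A new meta algorithm attains the exponent $1/3$, where CBCE has $1/2$. This improvement has a cost: among meta algorithms that keep the usual worst-case regret, the term contributed by CBCE is optimal up to a constant factor. Finally, if the meta algorithm may use random choices that are hidden from the environment, the best exponent is exactly $1/4$.

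Chapter \ref{sec:2} fixes the setting, and Chapter \ref{sec:3} defines meta algorithms and reviews earlier work. Chapter \ref{sec:4} contains the lower bound and a consequence for the square loss. In Chapter \ref{sec:5} we construct the matching meta algorithm and determine all attainable exponents. Chapter \ref{sec:6} treats randomization, and Chapter \ref{sec:7} concludes.

\section{Prediction with Expert Advice}\label{sec:2}

\subsection{Setting}
The number of rounds $T\geq3$ is known. In round $t$ the learner chooses a probability vector $\w_t$ on the experts and then observes a loss vector $\lv_t\in[0,1]^K$. Intervals are sets of consecutive rounds in $[1,T]$. For an expert $k$ and an interval $I$, the instantaneous regret, the regret and the variance are
\[r_t^k:=\w_t^\top\lv_t-l_t^k,\qquad R_I^k:=\sum_{t\in I}r_t^k,\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2.\]
For another algorithm $b$, with weights $\w_t^b$, we denote the same quantities by $r_t^k(b)$, $R_I^k(b)$ and $V_I^k(b)$. Each algorithm thus has its own variance.

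We are given a prior $\pi$ with positive weight on every expert, and we put
\[\Lambda:=8\ln\frac{T}{\min_k\pi(k)}.\]

\begin{definition}
We write $f\preccurlyeq g$ if $f\leq Cg$, and $f\lessapprox g$ if $f\leq C\Lambda^Cg$, for some absolute constant $C>0$.
\end{definition}

\noindent In our lower bounds $\Lambda\preccurlyeq\ln T$, so there $\lessapprox$ hides only powers of $\ln T$.

\subsection{Squint Algorithm}
We use Squint in the form analyzed in \cite{SquintCE}. For $s,n\in[1,T]$, the \emph{black box} $b=(s,n)$ is Squint started in round $s$ and tuned for $n$ rounds. It is active in the rounds $t\leq T$ with $s\leq t<s+n$. Its learning rates form the grid
\[\Gamma_n:=\{\tfrac12\}\cup\{2^{-i}:1\leq i\leq\lceil\log_2\sqrt n\rceil\},\]
and its weight on expert $k$ is
\begin{equation}\label{eq:squint}
w_t^{b,k}\propto\pi(k)\sum_{\eta\in\Gamma_n}\eta\exp\Big(\eta R^k_{[s,t-1]}(b)-\eta^2V^k_{[s,t-1]}(b)\Big).
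\end{equation}
On every interval $J=[s,t]$ on which it is active, it satisfies
\begin{equation}\label{eq:squintbound}
R_J^k(b)\leq2\sqrt{2V_J^k(b)A_k}+4A_k,\qquad A_k:=\max\Big\{1,\ln\frac{|\Gamma_n|}{\pi(k)}\Big\}.
\end{equation}
This is the bound of Koolen and Van Erven \cite{Squint} as stated in \cite[Theorem 1]{SquintCE}. The case $|J|<n$ follows by appending zero losses. In particular,
\begin{equation}\label{eq:box}
R_J^k(b)\leq\sqrt{\Lambda V_J^k(b)}+\Lambda\qquad\text{for all }k.
\end{equation}
Bounds in terms of this variance originate with Gaillard et al.\ \cite{Excess}, and they give fast rates for many stochastic problems \cite{Fast}. Squint and Squint-CE also compete with subsets of experts. We only need single experts, since a lower bound for them also rules out the subset version.

\section{Changing Environment}\label{sec:3}

\subsection{Meta Algorithms}
\begin{definition}\label{def:meta}
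A meta algorithm chooses in each round a probability vector $\mathbf q_t$ on the active black boxes, as an arbitrary function of $T$, $\pi$ and $\lv_1,\dots,\lv_{t-1}$. It then plays $\w_t=\sum_bq_t^b\w_t^b$.
\end{definition}

This is the model of \cite[Section 3.2]{SquintCE}. It covers the methods of Hazan and Seshadhri \cite{FLH}, Daniely et al.\ \cite{SAOL} and Jun et al.\ \cite{CBCE} when they are applied to Squint. We measure how much of (\ref{eq:box}) survives as follows.

\begin{definition}
A learner has overhead $A$ if, for every loss sequence,
\begin{equation}\label{eq:overhead}
R_I^k\leq\sqrt{AV_I^k}+A\qquad\text{for all intervals $I$ and experts $k$.}
\end{equation}
\end{definition}

\subsection{CBCE and Squint-CE}
CBCE keeps $O(\ln T)$ black boxes running at a time. Suppose that each has regret at most $a\sqrt j$ over its first $j$ rounds, for all $j$. Then \cite[Theorem 2]{CBCE} gives
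\begin{equation}\label{eq:cbce}
R_I^k\leq\frac{4a}{\sqrt2-1}\sqrt{|I|}+8\sqrt{|I|(7\ln T+5)}.
\end{equation}
By (\ref{eq:box}) and the trivial bound $j$, we may take $a=2\sqrt\Lambda$. So CBCE has overhead $\lessapprox\sqrt T$.

Squint-CE, as defined by the mixture in \cite[Section 5.1]{SquintCE}, has overhead $\preccurlyeq\Lambda\ln T$ by \cite[Theorem 2]{SquintCE}. It is not a meta algorithm in the sense of Definition \ref{def:meta}, because its copies use the learner's $r_t^k$ in (\ref{eq:squint}) in place of their own $r_t^k(b)$.

One might try to use a second-order algorithm at the meta level, as Zhang et al.\ \cite{USC} do in convex optimization. With the triangle inequality, this gives a bound that contains the variances of both the learner and the black boxes. Our lower bound shows that the latter cannot be dropped.

\subsection{Earlier Lower Bounds}
Daniely et al.\ \cite[Theorem 3]{SAOL} rule out strongly adaptive algorithms under bandit feedback. With full information, Chen et al.\ \cite[Theorem 18]{Impossible} show that their bound in terms of the comparator's squared losses has no interval version. Marinov and Zimmert \cite{Pareto} rule out quantile bounds in terms of the variance of the losses under $\w_t$. These results concern guarantees that no learner can achieve, whereas (\ref{eq:overhead}) is achievable with polylogarithmic $A$. We know of no earlier result that separates meta algorithms from general learners for this guarantee.

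From the first two papers we borrow the outline of the argument: the learner either pays for a precaution in every block of rounds or is caught in one block. The additional work is to hide a good expert from all copies of Squint at once, although each of them observes that expert's losses.

\section{A Lower Bound for All Meta Algorithms}\label{sec:4}
Throughout this chapter $c:=2^{-9}$, $m:=2^{34}$, and $T$ exceeds a sufficiently large absolute constant. We have not optimized any constants. There are four experts, named $N$, $S$, $G$ and $H$. Their prior is
\begin{equation}\label{eq:prior}
\pi(S)=T^{-41},\qquad\pi(G)=\pi(H)=T^{-19m-46},
\end{equation}
with the remaining mass on $N$. Note that $\Lambda\preccurlyeq\ln T$.

\begin{theorem}\label{thm:lower}
Use the prior (\ref{eq:prior}), and let $L$ be an integer with $m\ln T\leq L\leq T/m$. For every meta algorithm there is a sequence of losses in $[\frac7{16},\frac58]$ on which at least one of the following holds.
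\begin{enumerate}
\item[(a)] Some interval $I$ of length $L$ satisfies
\[R_I^H\geq c\sqrt{L\ln T}\qquad\text{and}\qquad V_I^H\leq\ln T.\]
\item[(b)] The interval $I=[1,T]$ satisfies
\[R_I^S\geq cT\sqrt{\frac{\ln T}{L}},\qquad R_I^G\geq\frac{cT\ln T}{L}\qquad\text{and}\qquad V_I^G\leq\frac{T(\ln T)^2}{L^2}.\]
\end{enumerate}
\end{theorem}

The theorem also holds for the uniform prior on polynomially many experts. Take $K=T^{19m+46}$ and make $K\pi(k)$ copies of each of the four experts. By (\ref{eq:squint}), every black box gives each group of copies the weight it gave to the original.

\begin{corollary}\label{cor:third}
For the prior (\ref{eq:prior}) and every meta algorithm, there are a loss sequence, an interval $I$ and an expert $k$ with
\[V_I^k\leq\ln T\qquad\text{and}\qquad R_I^k\geq cT^{1/3}.\]
Hence no meta algorithm has overhead below $\frac c2T^{1/3}$.
\end{corollary}
\begin{proof}[\textbf{Proof}]
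Take $L=\lceil T^{2/3}\rceil$, and use expert $H$ in case (a) and $G$ in case (b).
\end{proof}

\begin{corollary}\label{cor:cbce}
Suppose that a meta algorithm for the prior (\ref{eq:prior}) always has $R^k_{[1,T]}\leq D\sqrt{T\ln T}$ for all $k$. Then for every $L<c^2T/D^2$ in the range of Theorem \ref{thm:lower}, there are a loss sequence and an interval $I$ of length $L$ with
\[V_I^H\leq\ln T\qquad\text{and}\qquad R_I^H\geq c\sqrt{|I|\ln T}.\]
\end{corollary}
\begin{proof}[\textbf{Proof}]
The assumption excludes the first inequality in (b).
\end{proof}

For this prior, (\ref{eq:cbce}) reads $R_I^k\preccurlyeq\sqrt{|I|\ln T}$. Corollary \ref{cor:cbce} matches this up to a constant factor, for interval lengths from order $\ln T$ to order $T$. So the loss of Squint's advantage observed in \cite{SquintCE} is real, and it affects every meta algorithm with the same worst-case regret.

\subsection{The Losses}
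Put
\[\lambda:=\ln T,\qquad\mu:=\sqrt{\lambda/L},\qquad\sigma:=\tfrac1{32},\qquad\theta:=T^{-2}.\]
The range of $L$ gives $\mu\leq2^{-17}$ and $11\theta\leq\mu^2/2$. Divide the positive integers into consecutive blocks of length $L$. We call them \emph{rest blocks} and \emph{test blocks} alternately, starting with a rest block.

Let $\xi_1,\dots,\xi_T\in\{-1,1\}$ be independent with mean $\mu$. Let $p_t:=w_t^N$ be the learner's weight on $N$. We set $l_t^k:=\frac12+\sigma x_t^k$, where
\begin{equation}\label{eq:losses}
\begin{gathered}
x_t^N:=\xi_t,\qquad x_t^S:=0,\qquad x_t^G:=p_t\xi_t-\mu^2,\\
x_t^H:=\begin{cases}p_t\xi_t-\mu(1-p_t)&\text{in test blocks,}\\4&\text{in rest blocks.}\end{cases}
\end{gathered}
\end{equation}
All $x_t^k$ lie in $[-2,4]$, so the losses lie in $[\frac7{16},\frac58]$. The learner is deterministic, so each outcome of the $\xi_t$ determines one fixed loss sequence.

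The idea is as follows. The noisy expert $N$ is slightly worse than the steady expert $S$, but a new black box stays on $N$ for at least $2L$ rounds before it has enough evidence to move. In a test block, $H$ imitates the learner and gains a little whenever the learner is away from $N$. For the learner this gain is almost free of noise. For a young black box it is buried in noise, and for an old one it is outweighed by the rest blocks. No black box therefore gives weight to $H$. The learner can only protect itself by staying on $N$, which is costly compared to $S$. In that case the old black boxes outperform the learner, so they also ignore its second imitator $G$.

We say that a test block contained in $[1,T]$ is \emph{failed} if $\sum p_t\leq L/2$ over that block. Let $T^*$ be the last round of the first failed block, or $T$ if there is none.

We will often use one identity. If a probability vector $\w$ has $w^G,w^H\leq\theta$, then for every $k$
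\begin{equation}\label{eq:identity}
\w^\top\lv_t-l_t^k=\sigma\big(w^N\xi_t-x_t^k+\varepsilon_t\big),\qquad|\varepsilon_t|\leq8\theta,
\end{equation}
where $\varepsilon_t=w^Gx_t^G+w^Hx_t^H$.

\subsection{Controlling the Noise}
Let $p_t^b:=w_t^{b,N}$ when $b$ is active, and $p_t^b:=0$ otherwise. Let $\mathcal U$ consist of the sequences $(p_t)$, $(p_t^b)$ and $(p_t^b-p_t)$ for all black boxes $b$. There are at most $3T^2$ of them. For each $u\in\mathcal U$, the value $u_t\in[-1,1]$ is determined before $\xi_t$ is drawn.

\begin{lemma}\label{lem:event}
With probability at least $3/4$, all $u\in\mathcal U$ and all intervals $J$ satisfy
\begin{equation}\label{eq:event}
\Big|\sum_{t\in J}u_t(\xi_t-\mu)\Big|\leq4\sqrt{\lambda\Big(1+\sum_{t\in J}u_t^2\Big)}.
\end{equation}
\end{lemma}
\begin{proof}[\textbf{Proof}]
Write $X=\sum_Ju_t(\xi_t-\mu)$ and $U=\sum_Ju_t^2$. Hoeffding's lemma, applied conditionally in each round, gives $\mathbb E[e^{\nu X-\nu^2U/2}]\leq1$ for every real $\nu$. Hence $\nu X\leq\nu^2U/2+8\lambda$ except with probability $T^{-8}$. Take a union bound over $u$, $J$ and $\nu=\pm4\sqrt{\lambda/v}$ for $v=1,\dots,T$. The total failure probability is at most $6T^{-3}$. The choice $v=\max\{1,\lceil U\rceil\}$ now yields $|X|\leq4\sqrt{\lambda v}$, and $v\leq1+U$.
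\end{proof}

For the rest of the proof we fix an outcome on which (\ref{eq:event}) holds. The next lemma bounds the exponent in (\ref{eq:squint}) when an expert's advantage is small compared to the noise around it.

\begin{lemma}\label{lem:short}
Let $u\in\mathcal U$, let $h\geq1$, and let $J$ be an interval with $|J|\leq hL$. Suppose that $r_t=\sigma(u_t\xi_t+d_t)$ on $J$, where $|d_t|\leq\mu|u_t|+2\mu^2$. Then
\[\sum_{t\in J}(\eta r_t-\eta^2r_t^2)\leq19h\lambda\qquad\text{for all }\eta\in[0,\tfrac12].\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
Let $y=(1+\sum_Ju_t^2)^{1/2}$. We have $\mu^2|J|\leq h\lambda$, so Cauchy--Schwarz gives $\mu\sum_J|u_t|\leq y\sqrt{h\lambda}$. Together with (\ref{eq:event}), this shows
\[\sigma^{-1}\sum_Jr_t\leq4y\sqrt\lambda+2\mu\sum_J|u_t|+2\mu^2|J|\leq6y\sqrt{h\lambda}+2h\lambda.\]
Also $(u_t\xi_t+d_t)^2\geq u_t^2/2-d_t^2$ and $|d_t|\leq2\mu$, so $\sigma^{-2}\sum_Jr_t^2\geq y^2/2-5h\lambda$. With $\nu=\sigma\eta\leq1/64$, the sum in the lemma is at most
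\[6\nu y\sqrt{h\lambda}-\tfrac12\nu^2y^2+(2\nu+5\nu^2)h\lambda\leq18h\lambda+h\lambda.\qedhere\]
\end{proof}

On long intervals the mean of the noise dominates instead.

\begin{lemma}\label{lem:long}
If an interval $J$ has $|J|\geq mL$ and contains no failed block, then $\sum_Jp_t\xi_t\geq\mu|J|/10$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
The interval contains at least $|J|/(2L)-2\geq|J|/(4L)$ complete test blocks. None is failed, so $\sum_Jp_t\geq|J|/8$. Moreover,
\begin{equation}\label{eq:long}
\sqrt{\lambda|J|}=\mu\sqrt{L|J|}\leq2^{-17}\mu|J|.
\end{equation}
By (\ref{eq:event}), $\sum_Jp_t\xi_t\geq\mu|J|/8-4\sqrt{2\lambda|J|}\geq\mu|J|/10$.
\end{proof}

\subsection{Weights of the Black Boxes}
\begin{lemma}\label{lem:hidden}
Let $t\leq T^*$, and let $b=(s,n)$ be active in round $t$. Then $w_t^{b,G}\leq\theta$ and $w_t^{b,H}\leq\theta$. If $t-s\leq2L$, then also $w_t^{b,S}\leq\theta$, and hence $p_t^b\geq1-3\theta$.
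\end{lemma}
\begin{proof}[\textbf{Proof}]
Fix $b$ and use induction on $t$. Assume the claims for all rounds $i\in J:=[s,t-1]$, which is empty if $t=s$. Then (\ref{eq:identity}) applies to $\w_i^b$ for all $i\in J$. Write
\[\Phi^k(\eta):=\eta R_J^k(b)-\eta^2V_J^k(b).\]

\emph{Step 1: a young black box stays on $N$.} Suppose that $|J|\leq2L$. For $i\in J$ we have $p_i^b\geq1-3\theta$, so $|r_i^N(b)|\leq11\sigma\theta$. Thus $\Phi^N(\eta)\geq-1$ for all $\eta\in\Gamma_n$. Since $r_i^S(b)=\sigma(p_i^b\xi_i+\varepsilon_i)$, Lemma \ref{lem:short} with $h=2$ gives $\Phi^S(\eta)\leq38\lambda$. By (\ref{eq:squint}),
\[w_t^{b,S}\leq\frac{w_t^{b,S}}{w_t^{b,N}}\leq\frac{\pi(S)}{\pi(N)}e^{38\lambda+1}\leq2eT^{-3}\leq\theta.\]

\emph{Step 2: the normalization is not too small.} From here on $|J|$ is arbitrary. The smallest $\eta_0\in\Gamma_n$ lies in $[\frac1{2\sqrt n},\frac1{\sqrt n}]$. Since $1+|J|\leq n$ and $\mu p_i^b\geq0$, inequality (\ref{eq:event}) gives $R_J^S(b)\geq-\sigma(4\sqrt{\lambda n}+1)$. Also $V_J^S(b)\leq n$. Therefore
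\[\Phi^S(\eta_0)\geq-\sigma(4\sqrt\lambda+1)-1\geq-\lambda.\]
Keep only the term $(S,\eta_0)$ in the normalization of (\ref{eq:squint}). For every $k$ this gives
\[w_t^{b,k}\leq\frac{\pi(k)\,|\Gamma_n|\cdot\frac12\max_\eta e^{\Phi^k(\eta)}}{T^{-41}\cdot\frac1{2\sqrt n}\cdot T^{-1}}\leq\pi(k)\,T^{44}\max_{\eta\in\Gamma_n}e^{\Phi^k(\eta)}.\]
By (\ref{eq:prior}), it remains to show that $\Phi^H(\eta)$ and $\Phi^G(\eta)$ are at most $19m\lambda$.

\emph{Step 3: expert $H$.} Let $B$ be the first test block that ends in or after round $s$. Every $i\in J\cap B$ has $i-s\leq2L$, so $p_i^b\geq1-3\theta$. With $u_i=p_i^b-p_i$, these rounds satisfy
\[r_i^H(b)=\sigma\big(u_i\xi_i+\mu(1-p_i)+\varepsilon_i\big),\qquad|\mu(1-p_i)+\varepsilon_i|\leq\mu|u_i|+11\theta.\]
By Lemma \ref{lem:short} with $h=1$, they contribute at most $19\lambda$ to $\Phi^H(\eta)$.

For the other rounds of $J$, identity (\ref{eq:identity}) gives $r_i^H(b)\leq-2\sigma$ in rest blocks and $r_i^H(b)\leq2\sigma$ in test blocks. The part of $J$ before $B$ lies in a rest block. The part after $B$ begins at the start of a rest block, so it has at least as many rest rounds as test rounds. Neither part makes a positive contribution. Hence $\Phi^H(\eta)\leq19\lambda$.

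\emph{Step 4: expert $G$.} We have $r_i^G(b)=\sigma((p_i^b-p_i)\xi_i+\mu^2+\varepsilon_i)$ on $J$. If $|J|\leq mL$, Lemma \ref{lem:short} gives $\Phi^G(\eta)\leq19m\lambda$.

Suppose that $|J|>mL$. Since $J$ ends before $T^*$, it contains no failed block, and Lemma \ref{lem:long} yields
\[\sum_{i\in J}(l_i^G-l_i^S)\geq\sigma\Big(\frac\mu{10}-\mu^2\Big)|J|\geq2^{-9}\mu|J|.\]
On the other hand, we can apply Squint's guarantee (\ref{eq:squintbound}) to $S$, with $A_S\leq42\lambda$. Using $\lambda\leq|J|$ and (\ref{eq:long}), we get
\[R_J^S(b)\leq2\sqrt{84\lambda|J|}+168\lambda\leq187\sqrt{\lambda|J|}\leq2^{-9}\mu|J|.\]
So $R_J^G(b)=R_J^S(b)-\sum_J(l_i^G-l_i^S)\leq0$, and $\Phi^G(\eta)\leq0$. This completes the induction.
\end{proof}

\subsection{Proving the Lower Bound}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
The learner plays a convex combination of the black boxes. By Lemma \ref{lem:hidden}, $w_t^G,w_t^H\leq\theta$ for $t\leq T^*$, so (\ref{eq:identity}) applies to $\w_t$ in these rounds.

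Suppose that some block is failed, and let $I$ be the first one. On $I$ the noise cancels, and $r_t^H=\sigma(\mu(1-p_t)+\varepsilon_t)$. Therefore
\[R_I^H\geq\sigma\Big(\frac{\mu L}2-1\Big)\geq c\sqrt{L\lambda},\qquad V_I^H\leq L(2\sigma\mu)^2\leq\lambda,\]
which is (a).

Otherwise $T^*=T$. In every round $r_t^G=\sigma(\mu^2+\varepsilon_t)$ lies in $[c\mu^2,\mu^2]$. This gives both claims about $G$ in (b). Finally, Lemma \ref{lem:long} applies to $[1,T]$ and gives
\[R^S_{[1,T]}=\sigma\sum_{t=1}^T(p_t\xi_t+\varepsilon_t)\geq\sigma\Big(\frac{\mu T}{10}-1\Big)\geq c\mu T.\qedhere\]
\end{proof}

\subsection{Applying the Bound to the Square Loss}
The right-hand side of (\ref{eq:overhead}) depends on the learner. The separation also has a consequence in which no variance appears.

Let the experts make predictions $z_t^k\in[0,1]$. The learner predicts $\hat y_t=\sum_kw_t^kz_t^k$ and suffers $(\hat y_t-y_t)^2$ for an outcome $y_t\in[0,1]$. A standard approach is to compute $\w_t$ by running an expert algorithm on the linearized losses
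\begin{equation}\label{eq:linear}
l_t^k=\tfrac12+(\hat y_t-y_t)(z_t^k-\tfrac12)\in[0,1].
\end{equation}
The curvature of the square loss then cancels the variance term, as in \cite{MetaGrad}. Indeed,
\begin{equation}\label{eq:square}
(\hat y_t-y_t)^2-(z_t^k-y_t)^2=2r_t^k-(\hat y_t-z_t^k)^2\leq2r_t^k-(r_t^k)^2.
\end{equation}
So a learner with overhead $A$ has square-loss regret at most $3A$ on every interval.

\begin{corollary}
Use the prior (\ref{eq:prior}) and the losses (\ref{eq:linear}). Squint-CE always has square-loss regret $\preccurlyeq(\ln T)^2$ on every interval. For every meta algorithm there are predictions and outcomes on which its square-loss regret on some interval is at least $cT^{1/3}$.
\end{corollary}
\begin{proof}[\textbf{Proof}]
The first claim follows from (\ref{eq:square}). For the second, take the losses from Corollary \ref{cor:third}. Set $z_t^k=4l_t^k-\frac32\in[\frac14,1]$ and $y_t=\hat y_t-\frac14\in[0,1]$. Then (\ref{eq:linear}) reproduces these losses, and $\hat y_t-z_t^k=4r_t^k$. By the equality in (\ref{eq:square}), the square-loss regret on $I$ is $2R_I^k-16V_I^k\geq2cT^{1/3}-16\ln T\geq cT^{1/3}$.
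\end{proof}

Here all black boxes share the losses (\ref{eq:linear}). The corollary does not cover methods such as \cite{FLH}, in which each black box receives the original loss function.

\section{An Optimal Meta Algorithm}\label{sec:5}
Corollary \ref{cor:cbce} leaves room to improve on CBCE if we accept a larger worst-case regret. We do so with Algorithm \ref{alg:guard}, which we call Guarded Restart. It uses one more black box at a time than CBCE, and it relies on no property of Squint other than (\ref{eq:box}).

\begin{theorem}\label{thm:upper}
For every prior and every integer $L\in[1,T]$, Guarded Restart satisfies
\[R_I^k\preccurlyeq\sqrt{\frac{\Lambda|I|}{L}V_I^k}+\frac{\Lambda|I|}{L}+\sqrt{\Lambda L}\,\ln T\]
for all intervals $I$ and experts $k$. For $L=\lceil T^{2/3}\rceil$ it has overhead $\lessapprox T^{1/3}$.
\end{theorem}

\begin{algorithm}[!ht]
\caption{Guarded Restart}\label{alg:guard}
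\begin{algorithmic}
\State \textbf{Input:} a block length $L$. Set $\eta\gets1/\sqrt{\Lambda L}$.
\State Run CBCE throughout, and denote its weights by $\w_t^{\mathrm{CB}}$.
\For{$s=1,L+1,2L+1,\dots$ with $s\leq T$}
  \State $b\gets(s,T)$, \quad $g_s\gets1/T$, \quad $M_s\gets1/T$
  \For{$t=s$ \textbf{to} $\min\{s+L-1,T\}$}
    \State Play $\w_t\gets(1-g_t)\w_t^b+g_t\w_t^{\mathrm{CB}}$ and observe $\lv_t$
    \State $\Delta_t\gets(\w_t^b-\w_t^{\mathrm{CB}})^\top\lv_t$
    \State $\bar g_t\gets$ the point of $[1/T,1]$ nearest to $g_t(1+\eta\Delta_t)$
    \State $g_{t+1}\gets\min\{\bar g_t,\frac12(\bar g_t+M_t)\}$
    \State $M_{t+1}\gets\max\{M_t,g_{t+1}\}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In each block the algorithm follows a new black box, and it shifts weight to CBCE when CBCE does better. This shift may make the learner's variance smaller than that of the black box. To pay for the difference, the algorithm sets aside half of every increase of $g_t$ beyond its previous maximum. The multiplicative update against a default strategy follows Even-Dar et al.\ \cite{Average} and Sani et al.\ \cite{ABProd}. Setting gains aside at new maxima is a known device in sequential betting; see Dawid et al.\ \cite{Insuring}.

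\subsection{Regret within a Block}
\begin{lemma}\label{lem:block}
Let $J$ be a block of Algorithm \ref{alg:guard}, and let $k$ be an expert. Then
\begin{enumerate}
\item[(i)] $R_J^k\leq\sqrt{\Lambda V_J^k}+2\Lambda$;
\item[(ii)] $R_I^k\preccurlyeq\sqrt{\Lambda L}\,\ln T$ for every interval $I\subseteq J$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof}]
For the last round of $J$, we let $g_{t+1}$ and $M_{t+1}$ denote the values before the reset. All $g_t$ and $M_t$ lie in $[1/T,1]$, and $\eta\leq1/2$. Every round satisfies
\begin{equation}\label{eq:bank}
\bar g_t=g_{t+1}+M_{t+1}-M_t\qquad\text{and}\qquad1\leq\frac{\bar g_t}{g_{t+1}}\leq\frac{M_{t+1}}{M_t}.
\end{equation}
This is immediate if $\bar g_t\leq M_t$. Otherwise $g_{t+1}=M_{t+1}=\frac12(\bar g_t+M_t)$, and the last inequality is the inequality of arithmetic and geometric means.

(i) Since $g_t(1+\eta\Delta_t)\geq(1-\eta)/T$, we have $\bar g_t\leq g_t(1+\eta\Delta_t)+\eta/T$. By (\ref{eq:bank}),
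\[\eta g_t\Delta_t\geq(g_{t+1}-g_t)+(M_{t+1}-M_t)-\eta/T.\]
Let $M$ be the final value of the running maximum. Summing over $J$ gives
\begin{equation}\label{eq:gain}
\sum_{t\in J}g_t\Delta_t\geq\frac{M-1/T}{\eta}-1\geq M\sqrt{\Lambda L}-\Lambda.
\end{equation}
Now $r_t^k(b)=r_t^k+g_t\Delta_t$ and $|g_t\Delta_t|\leq M$. The triangle inequality gives $\sqrt{V_J^k(b)}\leq\sqrt{V_J^k}+M\sqrt L$. With (\ref{eq:box}) and (\ref{eq:gain}) we obtain
\[R_J^k=R_J^k(b)-\sum_{t\in J}g_t\Delta_t\leq\sqrt{\Lambda V_J^k}+M\sqrt{\Lambda L}+\Lambda-\big(M\sqrt{\Lambda L}-\Lambda\big),\]
which is (i).

(ii) The function $\psi(g)=\ln g-g$ increases on $(0,1]$ and decreases after $1$. Moving a positive number to the nearest point of $[1/T,1]$ therefore does not decrease $\psi$. Using $\ln(1+x)\geq x-x^2$ for $x\geq-\frac12$ \cite[Lemma 1]{Prod}, we get
\[\psi(\bar g_t)-\psi(g_t)\geq\ln(1+\eta\Delta_t)-\eta g_t\Delta_t\geq\eta(1-g_t)\Delta_t-\eta^2.\]
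By (\ref{eq:bank}), $\psi(\bar g_t)\leq\psi(g_{t+1})+\ln(M_{t+1}/M_t)$. Both $\psi$ and the logarithm vary by at most $\ln T$ on $[1/T,1]$. Summing over $I$ gives
\[\sum_{t\in I}(\w_t-\w_t^{\mathrm{CB}})^\top\lv_t=\sum_{t\in I}(1-g_t)\Delta_t\leq\eta L+\frac{2\ln T}\eta\leq3\sqrt{\Lambda L}\,\ln T.\]
Adding the bound (\ref{eq:cbce}) on the regret of CBCE proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
An interval $I$ consists of at most $|I|/L$ blocks of length $L$ and at most two leftover pieces, each inside a block. By Lemma \ref{lem:block}(i) and Cauchy--Schwarz, the blocks of length $L$ contribute at most
\begin{equation}\label{eq:full}
\sqrt{\frac{\Lambda|I|}LV_I^k}+\frac{2\Lambda|I|}L.
\end{equation}
Lemma \ref{lem:block}(ii) bounds the regret on the leftover pieces.
\end{proof}

\subsection{All Attainable Exponents}
The overhead ties together the factor in front of the variance and the additive term. We now let them vary separately. Call $(\alpha,\beta)\in[0,\frac12]^2$ \emph{attainable} if, for all $T$, $K$ and $\pi$, some meta algorithm guarantees
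\begin{equation}\label{eq:ab}
R_I^k\lessapprox T^\alpha\sqrt{V_I^k}+T^\beta\qquad\text{for all $I$ and $k$.}
\end{equation}
The hidden constant may depend on $\alpha$ and $\beta$. For comparison, Squint-CE satisfies (\ref{eq:ab}) with $\alpha=\beta=0$.

\begin{theorem}\label{thm:frontier}
The pair $(\alpha,\beta)$ is attainable if and only if
\[\alpha\geq\begin{cases}\frac12(1-\beta)&\text{if }\beta<\frac13,\\[2pt]\frac12-\beta&\text{if }\beta\geq\frac13.\end{cases}\]
\end{theorem}

\noindent The boundary has a jump. At $\beta=\frac13$ the exponent $\alpha=\frac16$ suffices, but every smaller $\beta$ requires $\alpha>\frac13$.

\begin{proof}[\textbf{Proof}]
Let $\kappa=\max\{\alpha,\beta\}$. The stated condition is equivalent to
\begin{equation}\label{eq:kappa}
\alpha+\kappa\geq\tfrac12\qquad\text{and}\qquad\beta+2\kappa\geq1.
\end{equation}
Indeed, for $\beta<\frac13$ the second inequality forces $\kappa=\alpha>\frac13$, and then the first holds as well. For $\beta\geq\frac13$ the second always holds, and the first is equivalent to $\alpha+\beta\geq\frac12$.

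Assume (\ref{eq:kappa}), and run Guarded Restart with $L=\lceil T^{2\kappa}\rceil$. Then $\sqrt{T/L}\leq T^\alpha$ and $T/L\leq T^\beta$, so (\ref{eq:full}) is within the bound (\ref{eq:ab}). If $\kappa=\beta$, Lemma \ref{lem:block}(ii) handles the leftover pieces. If $\kappa=\alpha$, Cauchy--Schwarz bounds the regret on each of them by $\sqrt{LV_I^k}\preccurlyeq T^\alpha\sqrt{V_I^k}$.

Conversely, let $(\alpha,\beta)$ be attainable. If $\kappa=\frac12$, then (\ref{eq:kappa}) holds. Otherwise fix $\kappa'\in(\kappa,\frac12)$, and apply Theorem \ref{thm:lower} with $L=\lceil T^{2\kappa'}\rceil$. For large $T$, case (a) contradicts (\ref{eq:ab}). So case (b) occurs. Applying (\ref{eq:ab}) to $S$, with $V^S_{[1,T]}\leq T$, and then to $G$, gives
\[T^{1-\kappa'}\lessapprox T^{\alpha+1/2}+T^\beta,\qquad T^{1-2\kappa'}\lessapprox T^{\alpha+1/2-2\kappa'}+T^\beta.\]
Let $T\to\infty$. Since $\beta<1-\kappa'$, the first inequality implies $\alpha+\kappa'\geq\frac12$. Since $\alpha<\frac12$, the second implies $\beta+2\kappa'\geq1$. Letting $\kappa'$ decrease to $\kappa$ proves (\ref{eq:kappa}).
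\end{proof}

\section{Randomized Meta Algorithms}\label{sec:6}
The losses (\ref{eq:losses}) depend on the learner's current weights. We now show that the price stays polynomial when the environment cannot see them.

A \emph{randomized meta algorithm} may let $\mathbf q_t$ depend on private random numbers. For example, it may draw one black box and follow it. Its regret and variance are computed from the weights it actually plays. We say that it has overhead $A$ if, for every fixed loss sequence, (\ref{eq:overhead}) holds with probability at least $\frac12$.

\begin{theorem}\label{thm:random}
Let $T$ exceed a sufficiently large absolute constant.
\begin{enumerate}
\item[(i)] For the prior (\ref{eq:prior}), no randomized meta algorithm has overhead $T^{1/4}$.
\item[(ii)] For every prior there is a randomized meta algorithm with the following property. For every fixed loss sequence and $\delta\in(0,1)$, with probability at least $1-\delta$ it satisfies (\ref{eq:overhead}) with $A\lessapprox T^{1/4}+\ln(1/\delta)$.
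\end{enumerate}
\end{theorem}

\subsection{Losses That Ignore the Learner}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:random}(i)}]
Let $A=T^{1/4}$ and $L=\lceil\sqrt T\rceil$. Use the construction of Chapter \ref{sec:4}, but set $x_t^G=x_t^H=-\mu$ in test blocks and $x_t^G=x_t^H=4$ in rest blocks. The distribution of the losses is now the same for all learners.

Identity (\ref{eq:identity}) and Lemma \ref{lem:short} are unchanged. Lemma \ref{lem:event} holds conditionally on the learner's random numbers. Lemma \ref{lem:hidden} now holds for all $t\leq T$. Steps 1 and 2 of its proof are unchanged, Step 3 applies to both $G$ and $H$ with $0$ in place of $p_i$, and only Step 4 used $T^*$.

Suppose that the learner has overhead $A$. Then some outcome satisfies both (\ref{eq:overhead}) and (\ref{eq:event}), and we fix one. Write $P_I=1+\sum_Ip_t^2$. On a complete test block $I$ we have $r_t^H=\sigma(p_t\xi_t+\mu+\varepsilon_t)$, so
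\[R_I^H\geq\sigma\sqrt{\lambda L}-\sqrt{\lambda P_I}-1,\qquad V_I^H\leq P_I+\lambda.\]
Since $1\leq\lambda\leq A\leq\sqrt L$, inequality (\ref{eq:overhead}) gives $\sigma\sqrt\lambda\,A\leq2\sqrt{AP_I}+3A$. For large $T$ we have $\sigma\sqrt\lambda\geq7$. Hence $P_I\geq4A$ and $\sum_Ip_t^2\geq3A$. There are at least $T/(3L)$ complete test blocks, so
\[P:=P_{[1,T]}\geq AT/L.\]

Next we compare with $S$. Since $\sum_tp_t\geq P-1$, inequality (\ref{eq:event}) gives
\[R^S_{[1,T]}\geq\sigma\mu P-\sqrt{\lambda P}-1,\qquad V^S_{[1,T]}\leq P.\]
By (\ref{eq:overhead}) and $P\geq A$, we get $\sigma\mu P\leq4\sqrt{AP}$, that is, $P\leq16AL/(\sigma^2\lambda)$. The two bounds on $P$ imply $\lambda\leq16L^2/(\sigma^2T)\leq64/\sigma^2$, which is false for large $T$.
\end{proof}

\subsection{Sampling the Block Length}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:random}(ii)}]
Run Guarded Restart for every block length $L_j=2^j\lceil\sqrt T\rceil$ that is at most $T$. We call these algorithms the levels $j=0,\dots,d-1$, where $d\preccurlyeq\ln T$. Treat the levels as $d$ experts, and run Squint-CE on them with the uniform prior. Let $v_t^j$ be its weights. Put $\gamma=T^{-1/4}\leq\frac12$. In each round, independently, follow level $j$ with probability $(1-\gamma)v_t^j+\gamma/d$. Every level plays a mixture of black boxes, so this is a randomized meta algorithm. For a fixed loss sequence, only the final draws are random.

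Fix $I$ and $k$, and let $\bar R=\mathbb E[R_I^k]$ and $\bar V=\mathbb E[V_I^k]$. Let $\rho_t^j$ be the instantaneous regret of level $j$ compared to $k$, and let $\rho_t=\sum_jv_t^j\rho_t^j$. The sampling probabilities and Jensen's inequality give
\begin{equation}\label{eq:sample}
\sum_{t\in I}(\rho_t^j)^2\leq\frac{d\bar V}\gamma,\qquad\sum_{t\in I}\rho_t^2\leq2\bar V.
\end{equation}
We first show that
\begin{equation}\label{eq:mean}
\bar R=(1-\gamma)\sum_{t\in I}\rho_t+\frac\gamma d\sum_j\sum_{t\in I}\rho_t^j\lessapprox W:=\sqrt{\bar V/\gamma}+1/\gamma.
\end{equation}

Since $\sqrt T\leq L_j\leq T$, Theorem \ref{thm:upper} and (\ref{eq:sample}) yield, for every $j$,
\[\gamma\sum_{t\in I}\rho_t^j\lessapprox\gamma\Big(T^{1/4}\sqrt{\bar V/\gamma}+\sqrt T\Big)=W.\]

To bound $\sum_I\rho_t$, consider the full-length blocks of all levels that lie in $I$, and keep those that are maximal under inclusion. They are disjoint. Each level has at most two of them, because among three the middle one would lie in a block of the next level inside $I$. They cover $I$ except for at most two pieces, each inside a block of level $0$. We assign these pieces to level $0$. For any part $J$ of this partition, with level $j$, we have
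\begin{align*}
\sum_{t\in J}\rho_t&=\sum_{t\in J}(\rho_t-\rho_t^j)+\sum_{t\in J}\rho_t^j\\
&\lessapprox\sqrt{\sum_{t\in J}(\rho_t-\rho_t^j)^2}+\sqrt{\sum_{t\in J}(\rho_t^j)^2}+\sqrt{L_0}\ \lessapprox\ W.
\end{align*}
The first inequality uses the guarantee of Squint-CE and Lemma \ref{lem:block}, and the second uses (\ref{eq:sample}). There are at most $2d+2$ parts, so (\ref{eq:mean}) follows. Thus $\bar R\leq\sqrt{A_0\bar V}+A_0$ for some $A_0\lessapprox T^{1/4}$ that does not depend on $I$, $k$ or the losses.

It remains to pass to the realized quantities. For $|x|\leq\frac14$ we have $e^{x-3x^2}\leq1+x-x^2$. This follows from $e^{y-y^2}\leq1+y$ with $y=x-x^2$, since $y^2\leq2x^2$. For $0<\eta\leq\frac14$, independence of the draws gives
\[\mathbb E\big[e^{\eta R_I^k-3\eta^2V_I^k}\big]\leq e^{\eta\bar R-\eta^2\bar V}\leq e^{A_0/2}.\]
Let $A_1=A_0/2+\ln(KT^3/\delta)$. Apply Markov's inequality, with a union bound over $I$, $k$ and $\eta=1/i$ for $i=4,\dots,T$. With probability at least $1-\delta$, all these choices satisfy $R_I^k\leq3V_I^k/i+iA_1$. Taking $i=4+\lfloor\sqrt{V_I^k/A_1}\rfloor\leq T$ gives
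\[R_I^k\leq4\sqrt{A_1V_I^k}+4A_1.\]
Since $\ln K\leq\Lambda$, the claim holds with $A=16A_1$.
\end{proof}

\section{Conclusion}\label{sec:7}
We asked for the smallest $A$ such that a learner can guarantee
\[R_I^k\leq\sqrt{AV_I^k}+A\]
on all intervals. In the worst case over priors with at least inverse-polynomial weights, and up to logarithmic factors, the answer is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Learner & Best $A$ & Attained by\\
\hline
Meta algorithm with regret $\lessapprox\sqrt T$ on $[1,T]$ & $T^{1/2}$ & CBCE \cite{CBCE}\\
Any meta algorithm & $T^{1/3}$ & Theorem \ref{thm:upper}\\
Randomized meta algorithm & $T^{1/4}$ & Theorem \ref{thm:random}\\
Unrestricted learner & $1$ & Squint-CE \cite{SquintCE}\\
\hline
\end{tabular}
\end{center}
The lower bounds in the first three rows are Corollary \ref{cor:cbce}, Corollary \ref{cor:third} and Theorem \ref{thm:random}(i). No choice of restart times, prior on the black boxes or mixing rule lets independent copies of Squint approach the guarantee of Squint-CE. Sharing one number per round with the copies, namely the learner's own loss, reduces the overhead from polynomial to polylogarithmic.

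Two questions remain. We have not determined the logarithmic factors in the table. Also, our construction needs either polynomially small prior weights or polynomially many experts, with a large exponent. We do not know the best overhead of a meta algorithm over Squint for a fixed number of experts with the uniform prior.

\phantomsection
\end{document}
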